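# Sharp limits of $\ell^p$ minimization for the permutation problem with random sparse filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency permutations in convolutive source separation can be corrected by minimizing the $\ell^p$ norm of the mixing filters. Benichoux, Sudhakar, Bimbot and Gribonval proved guarantees for $p\le1$, but obtained their best simulations for $p$ just below $2$. We determine how far the criterion can be trusted in their random model: $M$ channels, a fixed number of sources, no scaling ambiguity, and $k$ Gaussian taps per filter at random positions. The filter length $L$ is a large prime, and $k$ is at least a power of $\log L$. For $0<p\le 2-1/(M+1)$, the true filters are with high probability the unique minimizer, up to a global permutation, until $k$ is within a power of $\log L$ of $L$. For larger $p<2$, the threshold drops to $L^{\gamma}$ up to logarithmic factors, where $\gamma=2-\frac{p-1}{M(2-p)}$. From $p=2-1/(2M+1)$ on, recovery fails at every sparsity considered. Between the two critical exponents we also find the error of the minimizer, up to logarithmic factors.

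**Keywords:** sparse filter, permutation ambiguity, $\ell^p$ minimization, phase transition, uncertainty principle.

## 1 Introduction

Frequency domain methods for blind source separation estimate the mixing matrix one frequency at a time, and the sources come out in an unknown order at each frequency. When the filters consist of a few echoes, one can try to restore the order by making them as sparse as possible [1].

Benichoux, Sudhakar, Bimbot and Gribonval [2] justified this approach in two cases. For filters of prime length that are sparse enough, the $\ell^0$ minimizer is unique up to a global permutation. For filters with disjoint supports, no permutation lowers the $\ell^p$ norm when $p\le1$. They conjectured that for random filters $\ell^0$ uniqueness holds up to order $L/\log L$ taps. Later work on cross-channel unlabeled sensing [3, 4] gives rank conditions for exact identifiability in more general models, but does not locate the minimizers of an $\ell^p$ norm.

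The simulations of [2] favor $1<p<2$, a range covered by none of these results. That paper also leaves open whether the observed failures come from the criterion or from its greedy algorithm. Here we find where the criterion itself fails, and prove a converse that matches up to logarithmic factors.

### 1.1 Problem formulation and notations

Fix $M\ge1$ channels, $N\ge2$ sources and $0<p<2$. Let $\mathbf A=(a_{ij})$ be an $M\times N$ matrix of independent random filters on $\mathbb Z/L\mathbb Z$. As in the simulations of [2], each filter has a uniformly random support of size $k$, carrying independent real standard Gaussian coefficients. The length $L$ tends to infinity through the primes, $k=k(L)$, and *w.h.p.* means with probability tending to one. Put
$$\lambda=\log L,\qquad \rho=k/L,\qquad \hat f(\omega)=k^{-1/2}\sum_t f(t)e^{-2\pi \mathrm i\omega t/L}.$$
We write $\langle\cdot\rangle$ for the average over $\omega$, so that $\langle|\hat f|^2\rangle=\|f\|_2^2/k$. The *density* of a set of frequencies is $\mu(\Omega)=|\Omega|/L$.

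A *candidate* is a matrix $\tilde{\mathbf A}$ with $\hat{\tilde a}_{ij}(\omega)=\hat a_{i\sigma_\omega(j)}(\omega)$ for arbitrary permutations $\sigma_\omega\in\mathfrak S_N$. A *minimizer* is a candidate with the least value of $\|\tilde{\mathbf A}\|_p^p=\sum_{ijt}|\tilde a_{ij}(t)|^p$. With $\mathbf A_\pi$ denoting a global permutation of the columns, the error of a candidate is
$$E(\tilde{\mathbf A})=\min_\pi\|\tilde{\mathbf A}-\mathbf A_\pi\|_2^2/k .$$
Up to a constant factor, this is the inverse of the signal to noise ratio.

Constants $c,C>0$ depend only on $M,N,p$. We write $X\lesssim Y$ for $X\le CY$, and $X\prec Y$ for $X\le\lambda^CY$.

### 1.2 Main results

Define
$$p_n=2-\frac1{n+1},\qquad \beta=\frac{p-1}{2-p},\qquad \gamma=2-\frac\beta M .$$
Thus $p=p_n$ corresponds to $\beta=n$. For $k$ at least a power of $\log L$, the picture is as follows, up to logarithmic factors.

| Exponent | Exact recovery by the minimizer, w.h.p. |
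|---|---|
| $0<p\le p_M$ | up to $k=L$ |
| $p_M<p<p_{2M}$ | up to $k=L^\gamma$, and not beyond |
| $p_{2M}\le p<2$ | for no $k$ |

### 1.3 Structure of the paper

Section 2 states the theorems and Section 3 presents the four lemmas behind them. Section 4 relates them to the results and experiments of [2]. The proofs are in the appendices.

## 2 Theoretical limits and guarantees

We begin with the obstruction.

**Theorem 1.** *Let $p_M<p<2$. There are $c,C>0$ such that, if $\lambda^C\le k\le L$ and $k/L^\gamma\to\infty$, the following hold w.h.p.*

*(a) There are at least $c(k/L^\gamma)^{M/\beta}$ frequencies such that exchanging sources 1 and 2 at any one of them strictly lowers $\|\mathbf A\|_p$.*

*(b) Every minimizer satisfies $E(\tilde{\mathbf A})\ge\lambda^{-C}\rho^{(M+1)/(\beta-M)}$. If $\rho$ is bounded away from zero, so is $E(\tilde{\mathbf A})$.*

Part (a) tests only single exchanges. Nevertheless, the full set of $(N!)^L$ candidates has the same threshold exponent.

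**Theorem 2.** *Let $0<p<p_{2M}$. There is $C>0$ such that, if $\lambda^C\le k\le L/\lambda^C$, the following hold w.h.p.*

*(a) If $p\le p_M$, or if $k\le L^\gamma/\lambda^C$, the only minimizers are the global permutations of $\mathbf A$.*

*(b) If $p>p_M$, every candidate with $\|\tilde{\mathbf A}\|_p\le\|\mathbf A\|_p$ satisfies $E(\tilde{\mathbf A})\le\lambda^{C}\rho^{(M+1)/(\beta-M)}$.*

## 3 Main elements of the proofs

From now on $k\ge\lambda^{C_*}$. The constant $C_*$ is chosen last, and the exponents hidden in $\prec$ do not depend on it. For a candidate we write
$$\mathbf U=(u_{ij})=\tilde{\mathbf A}-\mathbf A,\qquad \|\mathbf U\|_2^2=k\eta^{2M+2}.$$

### 3.1 Misleading frequencies

For $p>1$ the criterion has a first order term. Let $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$ and
$$G(\mathbf U)=p\sum_{ijt}\psi(a_{ij}(t))\operatorname{Re}u_{ij}(t).$$
Let $\mathcal S$ be the set of nonzero entries of $\mathbf A$. The function $|z|^p$ is convex with a $(p-1)$-Hölder gradient, so
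$$\|\mathbf U_{\mathcal S^c}\|_p^p\le\|\tilde{\mathbf A}\|_p^p-\|\mathbf A\|_p^p-G(\mathbf U)\le C\|\mathbf U\|_p^p.\tag{1}$$
Define two vectors in $\mathbb C^M$,
$$d(\omega)=\big(\hat a_{i2}(\omega)-\hat a_{i1}(\omega)\big)_i,\qquad y(\omega)=\big(\widehat{\psi(a_{i1})}(\omega)-\widehat{\psi(a_{i2})}(\omega)\big)_i .$$
Exchanging sources 1 and 2 at $\omega$ contributes $p\rho\operatorname{Re}(y^*d)$ to $G$. Since $\psi$ is not linear, $y$ can stay large where $d$ nearly vanishes. Let $e_1$ be the first basis vector.

**Lemma 1.** *Let $p>1$, and let $\varepsilon=\varepsilon(L)\le1$ satisfy $L\varepsilon^{2M}\to\infty$. W.h.p., at least $cL\varepsilon^{2M}$ frequencies satisfy $|y-e_1|\le1/4$ and $|d+\varepsilon e_1|\le\varepsilon/4$.*

Such near collisions are also rare enough to limit the gain. The argument is of the kind used with margin conditions in classification [5].

**Lemma 2.** *Let $p>1$. W.h.p., every candidate satisfies $|G(\mathbf U)|\prec k\eta^{2M+1}$.*

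### 3.2 Exclusion of distant candidates

Put $\nu=\rho+1/k$.

**Lemma 3.** *Let $k\le L/\lambda^{C_*}$. W.h.p., every candidate with $\|\tilde{\mathbf A}\|_p\le\|\mathbf A\|_p$ satisfies $E(\tilde{\mathbf A})\prec\nu^c$.*

The proof uses the invariance of $\sum_j a_{ij}\star a_{ij}$ under frequency permutations. It shows that a compressible matrix with this invariant is nearly a combination of a few translates of the true filters. Related uniqueness questions arise for sparse autocorrelations [6] and autoconvolutions [7].

### 3.3 An uncertainty principle for permutation errors

**Lemma 4.** *Let $k\le L/\lambda^{C_*}$, and let $\Gamma=\lambda^{C_1}$ with $C_1$ a large enough constant. W.h.p., for every candidate with $\mathbf U\neq0$ and every set $T$ of entries,*
$$|T|\le s:=\Gamma^{-1}\min(L,k\eta^{-2M})\quad\Longrightarrow\quad\|\mathbf U_{T^c}\|_2^2\ge\Gamma^{-1}\|\mathbf U\|_2^2 .$$

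A small error is therefore spread over many more than $k$ entries, which is expensive in $\ell^p$. Theorem 2 follows by comparing this expense with the gain in Lemma 2.

## 4 Discussion

### 4.1 Can the guarantees of [2] be extended to all $p<2$?

They cannot, even for typical filters. By Theorem 1, the $\ell^p$ analogue of the $L/\log L$ conjecture is false by a power of $L$ when $p>p_M$. By Theorem 2, it holds for $0<p\le p_M$ in a weaker form, with a power of $\log L$ and failure probability $o(1)$.

Disjoint supports do not remove the obstruction. They occur w.h.p. when $k=o(\sqrt L)$, and Theorem 1 applies within this range whenever $\gamma<1/2$.

### 4.2 Is $p$ close to 2 a good choice?

Most experiments in [2] use $p=1.9$, that is, $\beta=9$. For $M\le4$ this criterion eventually fails at every $k\ge\lambda^C$. For $M=5$ its threshold is $L^{1/5}$, and nearly linear sparsity requires $M\ge9$. These statements are asymptotic, so they do not conflict with good performance at moderate lengths. They agree with the reported benefit of additional channels.

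### 4.3 Criterion or algorithm?

The greedy algorithm of [2] changes one frequency at a time until no change lowers the norm. Under the hypotheses of Theorem 1, w.h.p. it cannot terminate at the true filters from any starting point, and exhaustive search fails as well. Under those of Theorem 2(a), w.h.p. any failure is due to the search.

## 5 Conclusions

For long random filters, the number of channels decides which $\ell^p$ criteria are reliable: nearly linear sparsity is tolerated for $p\le2-1/(M+1)$, and for no larger $p<2$. We have not determined the logarithmic factors, the behavior for bounded $k$, or an upper bound on the error for $p\ge p_{2M}$. Convergence of the greedy algorithm and the scaling ambiguity are not addressed.

## Appendix A. Probabilistic tools

Besides the scalar inequalities of Hoeffding, Chernoff and Bernstein, and Gaussian concentration for Lipschitz functions, we use the following results. An unmarked matrix norm is the operator norm.

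* **Berry–Esseen bound [8].** If a sum of independent centered vectors $X_i\in\mathbb R^n$ has identity covariance, its law and the standard Gaussian law differ on convex sets by $O_n(\sum\mathbb E|X_i|^3)$.
* **Hanson–Wright inequality [9].** For a standard Gaussian vector $a$ and a fixed complex matrix $H$, we have $|a^THa-\operatorname{tr}H|\lesssim\sqrt x\|H\|_F+x\|H\|$ with probability at least $1-4e^{-x}$.
* **Matrix series [10].** Let $X_i$ be independent centered matrices of dimensions $L^{O(1)}$, and let $\sigma^2=\max(\|\sum\mathbb EX_iX_i^*\|,\|\sum\mathbb EX_i^*X_i\|)$. If $\|X_i\|\le R$, then $\|\sum X_i\|\le\lambda^2(\sigma+R)$ with probability at least $1-e^{-c\lambda^2}$. If each $X_i$ is a Gaussian multiple of a fixed matrix, then $\mathbb E\|\sum X_i\|\lesssim\sigma\sqrt\lambda$.
* **Restricted isometry [11].** Select each time index independently with probability $2\rho\le1$. W.h.p., every matrix $(e^{2\pi\mathrm i\omega t/L})$ formed from the selected times and at most $k/\lambda^7$ frequencies has squared norm at most $3k$.

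Let $\operatorname{gap}(\omega)$ be the least Euclidean distance between two columns of $(\hat a_{ij}(\omega))$. For every candidate, $|\hat{\mathbf U}(\omega)|$ is either zero or at least $\operatorname{gap}(\omega)$. Here $|\cdot|$ is the Euclidean norm of all entries.

**Lemma 5.** *W.h.p. the following hold for all filters $a,a'$ of $\mathbf A$, with supports $S,S'$.*

*(P1) $|\sum_{t\in S}e^{2\pi\mathrm i\omega t/L}|\le\lambda\sqrt k$ for $\omega\ne0$.*

*(P2) $\|a\|_\infty,\|\hat a\|_\infty\prec1$, $\|a\|_2^2=k+O(\lambda\sqrt k)$ and $\|a\|_p^p\asymp k$. If $p>1$, also $\|\widehat{\psi(a)}\|_\infty\prec1$.*

*(P3) For all $\varepsilon>0$, $\mu\{\operatorname{gap}\le\varepsilon\}\prec\varepsilon^{2M}$. Also $\mu\{|\sum_nm_n\hat a_{1n}|\le\varepsilon\}\prec\varepsilon$ for every nonzero $m\in\{-2,\dots,2\}^N$.*

*If $k\le L/2$, the following hold as well.*

*(P4) $|S\cap(bS'+x)|\prec\nu k$ for all $x$ and $b\in\{1,-1,2\}$, except when $a=a'$, $b=1$, $x=0$.*

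*(P5) $\langle|\hat f|^2\mathbf 1_\Omega\rangle\prec(\mu(\Omega)+\rho)\|f\|_2^2/k$ for all $\Omega$ and all $f$ supported in a translate of $S$.*

*Proof.* (P1) is Hoeffding's inequality for sampling without replacement. (P2) follows from subgaussian tail bounds and Chebyshev's inequality.

For (P3), condition on supports satisfying (P1). For $\omega\ne0$, the difference of two columns is Gaussian in $\mathbb R^{2M}$ with covariance $I+o(1)$. Hence $\mathbb P(\operatorname{gap}(\omega)\le\varepsilon)\lesssim\varepsilon^{2M}$. Apply Markov's inequality, with a loss of $\lambda^2$, at each dyadic $\varepsilon\in[L^{-2},1]$. At the smallest scale the bound leaves no frequency at all. The frequency $0$ is harmless, since $\operatorname{gap}(0)\ge1/\lambda$ w.h.p. The second assertion is proved in the same way, as the real or imaginary part of the combination has variance at least $1/2$.

For the last two properties, couple each support so that w.h.p. it lies in a Bernoulli set of rate $2\rho$. The graph of $t\mapsto bt+x$, if this map is not the identity, splits into three matchings and at most one loop. Chernoff's inequality on each matching bounds the intersection by $O(\rho k+\lambda^2)$. For different filters it applies directly. For (P5), cut $\Omega$ into blocks of size at most $k/\lambda^7$ and use restricted isometry. ∎

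The next lemma is a form of Maurey's empirical method, as used for Fourier matrices in [12]. Let $\mathcal N(\alpha,q)$ be the set of sums of at most $2q$ vectors of the form $\pm\alpha\delta_t$ or $\pm\mathrm i\alpha\delta_t$. It has at most $(4L+1)^{2q}$ elements.

**Lemma 6.** *Suppose $2\|v\|_1\le\alpha q$ and $q\ge\lambda^2$. Round the real and imaginary parts of each entry of $v$ to adjacent multiples of $\alpha$, independently and without bias, and call the result $v^\sharp=v+\xi$. Then $|\xi(t)|\le2\alpha$ and $\mathbb E|\xi(t)|^2\le2\alpha|v(t)|$. With probability at least $1-e^{-c\lambda^2}$,*
$$v^\sharp\in\mathcal N(\alpha,q),\qquad\|\hat\xi\|_\infty\le\lambda\alpha\sqrt{q/k}.$$

*Proof.* Rounding a real number $x$ has variance at most $\alpha|x|$, and the result has mean absolute value $|x|$. Apply Bernstein's inequality to the sum of these absolute values, and to each $\hat\xi(\omega)$. ∎

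## Appendix B. Proof of Lemmas 1 and 2 and Theorem 1

### B.1 Proof of Lemma 1

Condition on supports satisfying (P1), and put $h=\lambda^{-3/(p-1)}$. Write $\mathbf A=\sqrt{1-h^2}\,\mathbf A^\circ+h\mathbf A'$, where $\mathbf A^\circ,\mathbf A'$ have independent Gaussian coefficients on these supports. Define $d^\circ,y^\circ,d'$ accordingly.

The variables $\psi(a(t))-\psi(a^\circ(t))$ are independent and symmetric, and w.h.p. all are $O((h\lambda)^{p-1})=O(\lambda^{-2})$. Hoeffding's inequality, conditionally on their moduli, gives $\max_\omega|y-y^\circ|=o(1)$ w.h.p.

Put $h'=\max(h,\varepsilon/8)$. Call a frequency $0<\omega<L/2$ *eligible* if
$$|y^\circ-e_1|\le1/8,\qquad|\sqrt{1-h^2}\,d^\circ+\varepsilon e_1|\le h'.$$
The values of $(d^\circ,y^\circ)$ at two distinct frequencies in this range form a sum of $2Mk$ independent centered vectors, with third moments $O(k^{-3/2})$. By (P1), the covariance is $\operatorname{diag}(\Sigma,\Sigma)+O(\lambda/\sqrt k)$ for a fixed matrix $\Sigma$. This matrix is positive definite because $\psi$ is not linear.

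By the Berry–Esseen bound, one frequency is eligible with probability $P_0+O(\lambda/\sqrt k)$, and two are with probability $P_0^2+O(\lambda/\sqrt k)$, where $P_0\asymp h'^{2M}$. For large $C_*$ the errors are $o(P_0^2)$. By Chebyshev's inequality, w.h.p. at least $cLh'^{2M}$ frequencies are eligible.

Now condition on $\mathbf A^\circ$. At an eligible frequency, $|d+\varepsilon e_1|\le\varepsilon/4$ holds whenever $d'$ lies in a certain ball of radius $\varepsilon/(8h')\le1$. Its center is $0$ if $h'=\varepsilon/8$, and $-(\sqrt{1-h^2}\,d^\circ+\varepsilon e_1)/h$ otherwise. In both cases the center has norm at most 1, so the event has probability $\asymp(\varepsilon/h')^{2M}$.

At two frequencies, $d'$ is Gaussian with covariance $I+o(1)$, so its density on bounded sets factors up to $1+o(1)$. The expected number of successes is at least $cL\varepsilon^{2M}\to\infty$, and Chebyshev's inequality completes the proof. ∎

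### B.2 Proof of Lemma 2

By Parseval's identity and (P2), $|G(\mathbf U)|\prec k\langle|\hat{\mathbf U}|\rangle$. By (P3), the frequencies with $0<|\hat{\mathbf U}|\le\eta$ contribute $\prec\eta^{2M+1}$ to this average. The others contribute at most $\langle|\hat{\mathbf U}|^2\rangle/\eta=\eta^{2M+1}$. ∎

### B.3 Proof of Theorem 1

At the frequencies given by Lemma 1, $\operatorname{Re}(y^*d)\le-\varepsilon/4$ and $|d|\le2\varepsilon$. Exchange sources 1 and 2 at $r$ of them. Then $\|\mathbf U\|_2^2\lesssim\rho r\varepsilon^2$, so (1) and Hölder's inequality give
$$\|\tilde{\mathbf A}\|_p^p-\|\mathbf A\|_p^p\le-\frac{\rho r\varepsilon}4+CL^{1-p/2}(\rho r\varepsilon^2)^{p/2}
=-\rho r\varepsilon\left[\frac14-C\Big(\frac{L\varepsilon^{2\beta}}{\rho r}\Big)^{1-p/2}\right].$$
The criterion therefore drops by at least $\rho r\varepsilon/8$ if $\varepsilon^{2\beta}\le c_0\rho r/L$, for a small constant $c_0$.

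For (a), take $r=1$ and $\varepsilon^{2\beta}=c_0k/L^2$. Then $L\varepsilon^{2M}\asymp(k/L^\gamma)^{M/\beta}\to\infty$, so Lemma 1 applies.

For (b), take $\varepsilon=c_1\rho^{1/(2(\beta-M))}$ with $c_1$ small, and $r=\lceil cL\varepsilon^{2M}\rceil$. Lemma 1 applies because
$$L\rho^{M/(\beta-M)}=(k/L^\gamma)^{M/(\beta-M)}.\tag{2}$$
Every minimizer thus lowers the criterion by at least $c'k\varepsilon^{2M+1}$. Permute its columns so that $E=\eta^{2M+2}$. By (1) and Lemma 2,
$$k\varepsilon^{2M+1}\lesssim|G(\mathbf U)|\prec k\eta^{2M+1}.$$
Hence $\varepsilon\prec\eta$, which is the stated bound. The Cauchy–Schwarz inequality also gives $|G(\mathbf U)|\lesssim k\sqrt E$, which proves the last assertion. ∎

## Appendix C. Proof of Lemma 3

Put $\theta=\nu^{-1/4}$ and $K=\theta^{1/16}$. Both exceed any prescribed power of $\lambda$ when $C_*$ is large. Note that $k\ge\theta^4$ and $\rho\le\theta^{-4}$. For a filter $a$ of $\mathbf A$, with support $S$, define the symmetric bilinear form
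$$B_a(f,g)=\big\langle\hat f\,\hat g\,\overline{\hat a}^{\,2}\big\rangle=k^{-2}\sum_{t,t'}f(t)g(t')\,(a\star a)(t+t').$$
We estimate it first on translates of $S$, then on vectors with little mass on any translate. In both proofs we condition on supports satisfying (P4) and (P5). Let $T_\tau$ denote translation by $\tau$.

### C.1 Vectors carried by translates of the support

**Lemma 7.** *W.h.p., for all $\tau,\tau'$ and all $f,g$ supported in $S$,*
$$\Big|B_a(T_\tau f,T_{\tau'}g)-2\cdot\mathbf 1_{\tau+\tau'=0}\frac{(a^Tf)(a^Tg)}{k^2}\Big|\prec\sqrt\nu\,\frac{\|f\|_2\|g\|_2}{k}.$$

*Proof.* Consider the $S\times S$ matrices
$$Z_x(t,t')=\sum_{v,v'\in S}a(v)a(v')\mathbf 1_{v+v'=t+t'+x}.$$
We must show that $\|Z_x-2\cdot\mathbf 1_{x=0}\,aa^T\|\prec k\sqrt\nu$ for all $x$.

The terms with $v=v'$ have row and column sums $\prec\nu k$, by (P2) and (P4). The terms with $v\ne v'$ and $\{v,v'\}=\{t,t'\}$ occur only for $x=0$. They give $2aa^T$, up to a diagonal matrix of norm $\prec1$.

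Write the direct sum over $x$ of the remaining terms as $\sum a(v)a(v')Q_{vv'}$. The $Q_{vv'}$ are zero-one matrices with $Q_{vv'}=Q_{v'v}$ and $Q_{vv}=0$. Let $a'$ be an independent Gaussian vector on $S$. Jensen's inequality and the independence of $a+a'$ and $a-a'$ give
$$\mathbb E\Big\|\sum a(v)a(v')Q_{vv'}\Big\|\le2\,\mathbb E\Big\|\sum a(v)a'(v')Q_{vv'}\Big\|.$$
Apply the Gaussian matrix series bound twice, as in [13]. The right side is then at most $C\lambda$ times the largest norm of four matrices, obtained by appending each of $v,v'$ to either the row index or the column index. All four are block diagonal in $x$. By symmetry there are two cases.

* *Rows $t$, columns $(t',v,v')$.* Each column has at most one nonzero entry, and each row has $\prec\nu k^2$ by (P4). The norm is $\prec k\sqrt\nu$.
* *Rows $(t,v)$, columns $(t',v')$.* The matrix splits into blocks indexed by $z=v-t$, of dimensions $|S\cap(S+z)|$ and $|S\cap(S+x-z)|$. The block $z=x=0$ has been removed. In every other block one dimension is $\prec\nu k$ and the other is at most $k$. The norm is again $\prec k\sqrt\nu$.

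Markov's inequality concludes the proof. ∎

### C.2 Vectors with little mass on each translate

Let $\mathcal G=\{g:\|g\|_1\le Kk,\ \|g\|_2^2\le\lambda k\}$, and define
$$\|g\|_*=\max_{\mu(\Omega)\le1/\theta}\langle|\hat g|^2\mathbf 1_\Omega\rangle^{1/2}.$$

**Lemma 8.** *W.h.p., for all $w,g\in\mathcal G$ with $\max_\tau\|w_{S+\tau}\|_1\le2k/\sqrt\theta$,*
$$|B_a(w,g)|\prec\theta^{-1/8}+\|g\|_*.$$

*Proof.* For a function $X$ of frequency, consider the $L\times L$ matrix with entries $\langle Xe^{2\pi\mathrm i\omega(t+t')/L}\rangle$. Its norm is $\|X\|_\infty$. Let $H_X$ be its $S\times S$ submatrix, so that $\langle X\overline{\hat a}^{\,2}\rangle=a^TH_Xa/k$. By (P4) with Parseval's identity, and by (P5),
$$\|H_X\|_F\prec\sqrt{\nu k}\,\|X\|_\infty,\qquad\|H_X\|\prec\big(\mu(\operatorname{supp}X)+\rho\big)\|X\|_\infty.\tag{3}$$

*A bound on a finite set.* Put $q=2Kk/\theta$ and $\Lambda=\lambda\sqrt{2K\theta}$. For $w^\sharp,g^\sharp\in\mathcal N(\theta,q)$, set
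$$X=\hat w^\sharp\mathbf 1_{|\hat w^\sharp|\le2\Lambda}\cdot\hat g^\sharp\mathbf 1_{|\hat g^\sharp|\le2\Lambda}.$$
Apply the Hanson–Wright inequality with $x=q\lambda^2$, and use $|\operatorname{tr}H_X|\le\sqrt k\|H_X\|_F$. A union bound shows that w.h.p., for all such pairs,
$$|\langle X\overline{\hat a}^{\,2}\rangle|\prec\frac{\|H_X\|_F}{\sqrt k}+\frac qk\|H_X\|\prec\frac K\theta\big(1+\|H_X\|\big).\tag{4}$$

Fix $a$ satisfying (4) and (P2), and then any admissible $w,g$. Round them independently by Lemma 6, with step $\theta$, to $w^\sharp=w+\xi$ and $g^\sharp=g+\xi'$. Only the rounding is random from here on. Except with probability $e^{-c\lambda^2}$, both vectors lie in $\mathcal N(\theta,q)$ and $\|\hat\xi\|_\infty,\|\hat\xi'\|_\infty\le\Lambda$.

*The norm of $H_X$.* Where $|\hat w|,|\hat g|\le\sqrt\Lambda$, we have $|X-\hat\xi\hat\xi'|\le3\Lambda^{3/2}$. The other frequencies have density at most $2\lambda/\Lambda$, and there the difference is at most $5\Lambda^2$. By (3),
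$$\|H_{X-\hat\xi\hat\xi'}\|\prec\Lambda^{3/2}+\rho\Lambda^2\prec K\theta^{3/4}.$$

Next condition on $\xi'$. Let $W$ be the $L\times L$ matrix associated with $\hat\xi'$, so that $\|W\|\le\Lambda$. Then
$$H_{\hat\xi\hat\xi'}=k^{-1/2}\sum_u\xi(u)W_u,$$
where $W_u$ is the submatrix of $W$ with rows $S$ and columns $S-u$. It is also the submatrix with rows $S-u$ and columns $S$.

Let $P_{S-u}$ be the coordinate projection. By Lemma 6 and the hypothesis on $w$, the diagonal matrix $D=\sum_u\mathbb E|\xi(u)|^2P_{S-u}$ has entries at most $4k\sqrt\theta$. The two variance matrices of the series are submatrices of $WDW^*/k$ and $W^*DW/k$, so their norms are at most $4\Lambda^2\sqrt\theta$. Each summand has norm at most $2\theta\Lambda/\sqrt k\le\Lambda$. The matrix series bound gives
$$\|H_{\hat\xi\hat\xi'}\|\prec\Lambda\theta^{1/4}\prec K\theta^{3/4},$$
except with probability $e^{-c\lambda^2}$.

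Insert both bounds in (4). Since $|X|\le4\Lambda^2$ always, the exceptional roundings contribute negligibly to the expectation, and
$$|\langle(\mathbb EX)\overline{\hat a}^{\,2}\rangle|\prec K^2\theta^{-1/4}=\theta^{-1/8}.$$

*Removing the truncation.* The set $\Omega=\{\max(|\hat w|,|\hat g|)>\Lambda\}$ has density at most $2\lambda/\Lambda^2\le1/\theta$. Outside $\Omega$, truncation occurs with probability at most $e^{-c\lambda^2}$, so $\mathbb EX=\hat w\hat g+O(L^{-1})$. On $\Omega$, the same observation applied to each factor gives $|\mathbb EX|\le4|\hat w\hat g|+O(L^{-1})$. Finally, $\langle|\hat w\hat g||\hat a|^2\mathbf 1_\Omega\rangle\prec\|g\|_*$ by (P2) and the Cauchy–Schwarz inequality. ∎

### C.3 Conclusion of the proof

Call a quantity *small* if its modulus is $\prec\nu^c$ for some $c>0$, and write $\approx$ for equality up to a small quantity. Assume the conclusions of Lemmas 5, 7 and 8 for all filters, and let $\|\tilde{\mathbf A}\|_p\le\|\mathbf A\|_p$. Work in one row and drop its index. Write $S_n$ for the support of $a_n$, and $B_n=B_{a_n}$.

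*Step 1: decomposition.* Both $\|\tilde a_j\|_p^p$ and $\|\tilde a_j\|_2^2$ are $O(k)$. Let $g_j$ retain the entries of $\tilde a_j$ of modulus at least $K^{-1/2}$. There are $O(Kk)$ of these, so
$$\|g_j\|_1\lesssim\sqrt K\,k,\qquad\|\tilde a_j-g_j\|_2^2\lesssim kK^{-(2-p)/2}.$$
Since $\|\hat{\tilde a}_j\|_\infty\prec1$, the norm $\|g_j\|_*$ is small.

As long as the remainder of $g_j$ has $\ell^1$ mass above $k/\sqrt\theta$ on some set $S_n+\tau$, remove its restriction to that set and call this piece $v_{jn\tau}$. Pieces that are never selected are zero. For each $j$ there are at most $m=K\sqrt\theta$ nonzero pieces, and their supports are disjoint. Put
$$b_{jn\tau}=\frac{(T_\tau a_n)^Tv_{jn\tau}}{\|a_n\|_2^2},\qquad z_{jn\tau}=\frac{\|v_{jn\tau}-b_{jn\tau}T_\tau a_n\|_2}{\sqrt k}.$$

Fix $j,n$, and set $v=\sum_\tau v_{jn\tau}$ and $w=g_j-v$. By (P4) and the Cauchy–Schwarz inequality, the pieces belonging to other sources have total mass $\prec k\sqrt{\nu m}\le k\theta^{-3/2}$ on any translate of $S_n$. Hence Lemma 8 applies to $w$ and $g_j+v$. By (P5), $\|v\|_*\prec\sqrt{m/\theta}$, which is small. So is $m\sqrt\nu$, which controls the total error from Lemma 7. Therefore
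$$B_n(\tilde a_j,\tilde a_j)\approx B_n(g_j,g_j)=B_n(v,v)+B_n(w,g_j+v)\approx2\sum_\tau b_{jn\tau}b_{jn,-\tau}.$$

Lemma 7 also gives $B_n(a_n,a_n)\approx2$. Lemma 8, with (P2) and (P4), gives $B_n(a_j,a_j)\approx0$ for $j\ne n$. Since $\sum_j\hat{\tilde a}_j^2=\sum_j\hat a_j^2$, we obtain
$$\sum_{j,\tau}b_{jn\tau}b_{jn,-\tau}\approx1\qquad\text{for every }n.\tag{5}$$

*Step 2: energy.* By (5), $\sum_{j,\tau}|b_{jn\tau}|^2$ is at least 1, up to a small error. On the other hand, permutations preserve energy, so
$$N\approx k^{-1}\sum_j\|\tilde a_j\|_2^2\approx\sum|b_{jn\tau}|^2+\sum z_{jn\tau}^2+k^{-1}\sum_j\Big\|\tilde a_j-\sum_{n,\tau}v_{jn\tau}\Big\|_2^2 .$$
The last two terms are thus small, and $\sum_{j,\tau}|b_{jn\tau}|^2\approx1$ for every $n$.

*Step 3: the $\ell^p$ norm.* Choose a small $\delta>0$ with $\sum z_{jn\tau}^2\le\delta^4$. Call a piece *good* if $z\le\delta|b|$. The other pieces have $\sum|b|^2\le\delta^2$. For a good piece, Hölder's inequality on $S_n+\tau$ and (P2) give
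$$\|v_{jn\tau}-b_{jn\tau}T_\tau a_n\|_p\lesssim\delta|b_{jn\tau}|\,\|a_n\|_p .$$
It follows that
$$\|v_{jn\tau}\|_p^p\ge\big(1-C\delta^{\min(p,1)}\big)|b_{jn\tau}|^p\|a_n\|_p^p .$$

For each $n$, the good pieces satisfy $\sum|b|^p\ge(\sum|b|^2)^{p/2}\approx1$. Sum over all sources and rows. Since $\|\tilde{\mathbf A}\|_p\le\|\mathbf A\|_p$ and all the weights $\|a_n\|_p^p$ are of order $k$, each of these sums satisfies $\sum|b|^p\approx1$.

Now $\max|b|^{2-p}\ge\sum|b|^2/\sum|b|^p$. So for each $n$ one coefficient $b_{J(n),n,\tau}$ has modulus $\approx1$, and the others have a small sum of squared moduli. Since $L$ is odd, (5) forces $\tau=0$ and $b_{J(n),n,0}\approx\pm1$.

*Step 4: the permutations.* In the first row, we have shown that for each $j$ the function
$$\omega\mapsto\hat a_{\sigma_\omega(j)}(\omega)-\sum_{n:J(n)=j}\pm\hat a_n(\omega)$$
has small mean square. By Markov's inequality it is small outside a set of small density. By the second part of (P3), outside a further set of small density all coefficients of this combination vanish. There $\{\sigma_\omega(j)\}=J^{-1}(j)$ for every $j$. Thus $\sigma_\omega$ equals one fixed permutation outside a set of small density, and $E(\tilde{\mathbf A})$ is small by (P2). ∎

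## Appendix D. Proof of Lemma 4

Assume the conclusions of Lemma 5. Suppose that $|T|\le s$ and that $\mathbf V=\mathbf U_T$ satisfies $\|\mathbf U-\mathbf V\|_2^2<\|\mathbf U\|_2^2/\Gamma$. We show that a vector with a short description then predicts many Gaussian variables, and that this is unlikely.

*Choice of a scale.* By (P2) and (P3), the nonzero values of $|\hat{\mathbf U}|$ lie in $[L^{-2},\lambda^C]$. Hence, for some dyadic $\varepsilon\prec1$, the set $\Omega=\{\varepsilon\le|\hat{\mathbf U}|<2\varepsilon\}$ has a density $\mu$ satisfying
$$\varepsilon^2\mu\le\eta^{2M+2}\prec\varepsilon^2\mu .$$
By (P3), $\mu\prec\varepsilon^{2M}$. Therefore $\mu^{M+1}\prec(\varepsilon^2\mu)^M$, and so $\mu\prec\eta^{2M}$. With $r=|\Omega|$ and $R=\min(r,k)$, this gives $\mu s\prec R/\Gamma$. Consequently
$$\|\mathbf V\|_1\le\sqrt s\,\|\mathbf U\|_2\prec\varepsilon\sqrt{kR/\Gamma}.\tag{6}$$
By Markov's inequality, $|\hat{\mathbf U}-\hat{\mathbf V}|\le\varepsilon\Gamma^{-1/3}$ on at least half of $\Omega$. In particular $\varepsilon/2\le\max|\hat{\mathbf V}|\le\|\mathbf V\|_1/\sqrt k$. By (6), $R\ge\Gamma^{3/4}$ when $C_1$ is large.

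*Rounding.* Put $q=R\Gamma^{-1/2}$ and $\alpha=\varepsilon\Gamma^{-1/5}\sqrt{k/q}$. Then $q\ge\lambda^2$, and (6) gives $\alpha q=\varepsilon\Gamma^{-9/20}\sqrt{kR}\ge2\|\mathbf V\|_1$. Lemma 6 provides a matrix $\mathbf V^\sharp$ of filters in $\mathcal N(\alpha,q)$ with
$$\max_\omega|\hat{\mathbf V}^\sharp-\hat{\mathbf V}|\lesssim\lambda\varepsilon\Gamma^{-1/5}.$$
The set $\Omega'=\{|\hat{\mathbf V}^\sharp|\ge\varepsilon/2\}$ lies in $\{|\hat{\mathbf V}|\ge\varepsilon/4\}$. By Parseval's identity $|\Omega'|\prec r$, so $|\Omega'|\le\Gamma^{1/20}r$.

Let $\delta=\Gamma^{-1/6}$. At least $r/2$ frequencies of $\Omega\cap\Omega'$ satisfy $|\hat{\mathbf U}-\hat{\mathbf V}^\sharp|\le\delta$, and at each of them $\sigma_\omega$ moves some index. Thus there are $j\ne j'$ for which
$$F:=\sum_{\omega\in\Omega'}\Big(2-\delta^{-1}\big|\hat a_{1j'}(\omega)-\hat a_{1j}(\omega)-\hat v^\sharp_{1j}(\omega)\big|\Big)_+\ge\frac r{2N^2}.\tag{7}$$

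*Union bound.* Condition only on supports satisfying (P5). Fix $\varepsilon,r,j,j'$ and $\mathbf V^\sharp$ with $R\ge\Gamma^{3/4}$ and $|\Omega'|\le\Gamma^{1/20}r$. The real or imaginary part of $\hat a_{1j'}(\omega)-\hat a_{1j}(\omega)$ has variance at least 1. Hence $\mathbb EF\lesssim\delta|\Omega'|=o(r)$.

By (P5), the squared Lipschitz constant of $F$ in the Gaussian coefficients is
$$\prec\delta^{-2}|\Omega'|\,\frac{|\Omega'|+k}k\lesssim\Gamma^{13/30}\frac{r^2}R .$$
So (7) has probability at most $\exp(-\lambda^{-C}R\Gamma^{-13/30})$. There are $\exp(O(\lambda R\Gamma^{-1/2}))$ choices of $\mathbf V^\sharp$ and $O(\lambda L)$ choices of $\varepsilon,r,j,j'$. Since $13/30<1/2$ and $R\ge\Gamma^{3/4}$, the total probability tends to zero for large $C_1$. ∎

## Appendix E. Proof of Theorem 2

Fix $C_1$ as in Lemma 4, so that $\Gamma\prec1$. Let $\|\tilde{\mathbf A}\|_p\le\|\mathbf A\|_p$, and permute the columns of $\tilde{\mathbf A}$ so that $E=\eta^{2M+2}$. Suppose $\eta>0$. By Lemma 3, both $\eta$ and $\rho$ lie below any prescribed negative power of $\lambda$ once $C_*$ is large. In particular $s\ge4MNk$.

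Apply Lemma 4 with $T$ equal to $\mathcal S$ together with the $\lfloor s/2\rfloor$ largest entries of $\mathbf U$ outside $\mathcal S$. Every remaining entry has modulus at most $\lfloor s/2\rfloor^{-1/p}\|\mathbf U_{\mathcal S^c}\|_p$. Hence $\|\mathbf U_{T^c}\|_2\lesssim s^{1/2-1/p}\|\mathbf U_{\mathcal S^c}\|_p$, and the lemma yields
$$k\,\eta^{(M+1)p}\max(\rho,\eta^{2M})^{p/2-1}\prec\|\mathbf U_{\mathcal S^c}\|_p^p.\tag{8}$$

If $p\le1$, subadditivity of $|\cdot|^p$ and Hölder's inequality give $\|\mathbf U_{\mathcal S^c}\|_p^p\le\|\mathbf U_{\mathcal S}\|_p^p\lesssim k\eta^{(M+1)p}$. Then (8) gives $1\prec\max(\rho,\eta^{2M})$, a contradiction.

If $p>1$, then (1) and Lemma 2 give $\|\mathbf U_{\mathcal S^c}\|_p^p\prec k\eta^{2M+1}$. Since $(M+1)p-(2M+1)=(2-p)(\beta-M)$, inequality (8) becomes
$$\eta^{2(\beta-M)}\prec\max(\rho,\eta^{2M}).$$
The maximum cannot be $\eta^{2M}$, as this would give $1\prec\eta^{2(2M-\beta)}$ with $\beta<2M$. Therefore
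$$\eta^{2(\beta-M)}\prec\rho.\tag{9}$$
For $\beta\le M$ this is impossible, which completes (a) for $p\le p_M$. For $\beta>M$ it is assertion (b).

Finally, let $\beta>M$ and choose $\omega$ with $\hat{\mathbf U}(\omega)\ne0$. By (P3), $1/L\prec|\hat{\mathbf U}(\omega)|^{2M}$. Also $|\hat{\mathbf U}(\omega)|^2\le L\eta^{2M+2}$. Together these give $1\prec L\eta^{2M}$. By (9) and (2),
$$1\prec(k/L^\gamma)^{M/(\beta-M)}.$$
This is false when $k\le L^\gamma/\lambda^C$ with $C$ large. In that range $\eta=0$, which proves the rest of (a). ∎
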